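\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Multi-User Gaussian Cognitive Interference Channel: Exact Sum Capacity with Cumulative Message Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-user Gaussian Cognitive Interference Channel (C-IFC) is studied in which the primary transmitters know only their own messages and each cognitive transmitter also knows the messages of all preceding users. The nodes may have any numbers of antennas. With one primary user, the sum capacity is determined for every $K$, all channel gains and all powers. So is every weighted sum capacity whose weights do not increase along the order of the users. Dirty paper coding is optimal, and no receiver has to decode an unintended message. The value is also the infimum, over the gains from earlier transmitters to later receivers, of the weighted sum capacity under full transmitter cooperation. With several primary users, a corresponding outer bound is proved for all gains and shown to be tight when the links between the primary pairs are strong enough. For the scalar three-user C-IFC with two primary users, the sum capacity is found when one primary cross link is sufficiently strong and the other is either sufficiently strong or sufficiently weak. The whole capacity region is found when both are sufficiently strong and the cognitive transmitter causes weak interference.
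\end{abstract}

\section{Introduction}

In an overlay cognitive network, a transmitter that knows other users' messages can relay them and precode against them while sending its own. The Cognitive Interference Channel (C-IFC) of \cite{DMT} models this for two users. In the scalar Gaussian case its capacity region is known under weak interference \cite{WVA,JV}, under suitable strong interference conditions \cite{MYK}, and to within a constant gap in general \cite{RTD}. For two multi-antenna users, Sridharan and Vishwanath \cite{SV} used broadcast channel bounds to determine, under certain conditions, a part of the boundary that includes the sum capacity.

With three or more users, messages can be shared in several ways \cite{NMMK}. Mirmohseni, Akhbari and Aref \cite{MAA} considered two primary users and one cognitive user who knows both primary messages. They found the Gaussian capacity region when all six cross links are strong enough for every receiver to decode every message. Related results for a cognitive relay are in \cite{RTDG}, and for a multicast primary message in \cite{BPS}. Maamari, Tuninetti and Devroye \cite{MTD} considered \emph{cumulative message sharing}, in which transmitter $k$ knows the messages of users $1,\dots,k$. They obtained the sum capacity of the symmetric Gaussian channel to within a gap that depends on the number of users. To our knowledge, the exact results available for these multi-user Gaussian models all require conditions on the gains; see the survey \cite{MTDs}.

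This paper asks which conditions on the gains are really needed when the goal is the sum capacity. We use a model that contains those of \cite{MAA} and \cite{MTD}: there are $L$ primary users, followed by cognitive users with cumulative knowledge. We find that the links from and to the cognitive users need be neither strong nor weak. For $L=1$ no condition is left, and we obtain the exact sum capacity for any number of users, any numbers of antennas and arbitrary gains. The result extends to all weighted sums that give earlier users at least the weight of later ones, and this restriction on the weights cannot be removed. For $L\ge2$ we require the links between the primary pairs to be strong. In the model of \cite{MAA}, this keeps two of the conditions imposed there and discards the rest, and one of the two can be exchanged for a weak interference condition. We do not determine the whole capacity region for arbitrary gains.

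The converse builds on the channel enhancement of Weingarten, Steinberg and Shamai \cite{WSS} and on its use in extremal inequalities \cite{LV,WLSSV}. Those results let every message use every antenna, which would discard the message sharing constraints. Here each enhanced receiver is defined only on the antennas that know its message, so different enhanced receivers live in different spaces. We show that each is nevertheless degraded with respect to the next once the earlier messages are given. A Brascamp--Lieb type inequality then compares consecutive receivers, and handles all primary receivers in one step.

Section~\ref{sec:model} defines the model and Section~\ref{sec:ach} gives the achievable rates. Section~\ref{sec:cap} contains the capacity results, Section~\ref{sec:three} treats the three-user channel, and Section~\ref{sec:concl} concludes. The appendices prove the extremal inequality and the broadcast formula.

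\section{Channel Model and Preliminaries}\label{sec:model}

Logarithms are natural, $X^n$ is a sequence of $n$ vectors, and $\preceq$ is the positive semidefinite order. A matrix is \emph{supported} on a set of coordinates if its other rows and columns vanish. For $S\succeq0$ put
\[
c(H,S)=\tfrac12\log\det(I+HSH^T),\qquad G(H,S)=H^T(I+HSH^T)^{-1}H ,
\]
and let $\theta(x)=\frac12\log(1+x)$. The gradient of $c(H,S)$ in $S$ is $\frac12G(H,S)$, and $G(H,S)$ decreases with $S$.

There are $K$ transmitters Tx$t$ and $K$ receivers Rx$r$, each with at least one antenna. At each channel use,
\[
Y_r=\sum_{t=1}^K H_{tr}X_t+Z_r=H_rX+Z_r,\qquad r=1,\dots,K .
\]
Here the $H_{tr}$ are known real matrices, $X$ stacks the inputs, and the noise $Z_r\sim\mathcal N(0,I)$ is independent over time. A complex channel is a real one with twice as many antennas. We write $c_r(S)=c(H_r,S)$.

Fix $1\le L<K$. Users in $\mathcal P=\{1,\dots,L\}$ are \emph{primary} and the others are \emph{cognitive}. The columns of $H_r$ that belong to cognitive antennas form the matrix $\tilde H_r$.

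\begin{defi}
A code of length $n$ has independent uniform messages $W_t\in\{1,\dots,\lceil e^{nR_t}\rceil\}$. For $p\le L$, the codeword $X_p^n$ is a function of $W_p$. For $k>L$, the codeword $X_k^n$ is a function of $(W_1,\dots,W_k)$. Every codeword of Tx$t$ has energy at most $nP_t$, where $P_t>0$. Rx$r$ estimates $W_r$ from $Y_r^n$.
\end{defi}

\begin{defi}
The capacity region $\mathcal C$ is the closure of the set of rate vectors for which there are codes with vanishing average error probability. For weights $\mu_k\ge0$, the weighted sum capacity is $C(\mu)=\max_{R\in\mathcal C}\sum_k\mu_kR_k$. The sum capacity is $C(1,\dots,1)$.
\end{defi}

The case $L=1$ is cumulative message sharing. The case $L=2$, $K=3$ with single antennas is the Gaussian model of \cite{MAA}.

\section{Achievable Rates}\label{sec:ach}

An \emph{allocation} consists of the following positive semidefinite matrices, indexed by all transmit antennas:
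\begin{itemize}
\item $B_p$ for $p\le L$, supported on the antennas of Tx$p$ and the cognitive antennas;
\item $Q_0$, supported on the cognitive antennas;
\item $Q_k$ for $k>L$, supported on the antennas of Tx$k$, \dots, Tx$K$.
\end{itemize}
In their sum, the diagonal block of Tx$t$ must have trace at most $P_t$. Put $S_k=\sum_{j\ge k}Q_j$ for $k>L$, $S_{K+1}=0$ and $S_0=Q_0+S_{L+1}$. Define
\begin{align}
\bar R_p&=c_p(B_p+S_0)-c_p(S_{L+1}),&& p\le L,\label{eq:rp}\\
\bar R_k&=c_k(S_k)-c_k(S_{k+1}),&& k>L.\label{eq:rk}
\end{align}
Let $\Gamma(\mu)$ be the maximum of $\sum_k\mu_k\bar R_k$ over the compact set of all allocations.

\begin{theorem}\label{thm:ach}
The vector $\bar R$ belongs to $\mathcal C$ if, for every $r\in\mathcal P$ and every nonempty $\mathcal T\subseteq\mathcal P\setminus\{r\}$,
\begin{equation}\label{eq:strong}
\sum_{p\in\mathcal T}\bar R_p\le c_r\Big(\sum_{p\in\mathcal T}B_p+B_r+S_0\Big)-c_r(B_r+S_0).
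\end{equation}
For $L=1$ this condition is empty.
\end{theorem}

\begin{IEEEproof}
We combine the superposition scheme of \cite{MAA} with successive dirty paper coding \cite{Costa}, in its standard vector form \cite[Ch.~9]{EK}. In that form, a layer of covariance $Q$ precoded against Gaussian layers known to its encoder achieves the same rate as if they were absent. For the decoders of the earlier layers it acts as independent Gaussian noise of covariance $Q$ at the channel input.

For each primary user, draw a Gaussian codebook of covariance $B_p$ indexed by $W_p$. Draw another of covariance $Q_0$, indexed by the tuple $W_{\mathcal P}=(W_1,\dots,W_L)$. For $k=L+1,\dots,K$ in turn, encode $W_k$ in a layer of covariance $Q_k$, precoded against all earlier layers as received at Rx$k$. This layer depends only on $W_1,\dots,W_k$. The input is the sum of the layers. By the support conditions, each transmitter can compute every layer in which it takes part.

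A cognitive receiver treats the later layers as noise and obtains \eqref{eq:rk}. A primary receiver Rx$r$ first decodes the layers $B_p$, $p\ne r$, treating the rest as noise. The constraints of this multiple access channel are \eqref{eq:strong}. It subtracts those layers and then decodes $W_r$ from the layers $B_r$ and $Q_0$ together, which gives \eqref{eq:rp}.
\end{IEEEproof}

\section{Capacity Results}\label{sec:cap}

Our main result has no condition on the gains.

\begin{theorem}\label{thm:main}
Let $L=1$ and $\mu_1\ge\dots\ge\mu_K>0$. For all numbers of antennas, gains and powers,
\begin{equation}\label{eq:main}
C(\mu)=\max\sum_{k=1}^K\frac{\mu_k}{2}\log
\frac{\det\big(I+H_k(\sum_{j\ge k}Q_j)H_k^T\big)}{\det\big(I+H_k(\sum_{j>k}Q_j)H_k^T\big)} .
\end{equation}
The maximum is over $Q_k\succeq0$ supported on the antennas of Tx$k$, \dots, Tx$K$, such that the diagonal block of Tx$t$ in $\sum_kQ_k$ has trace at most $P_t$. Unit weights give the sum capacity.
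\end{theorem}

This is the case $L=1$, $Q_1=B_1+Q_0$ of the next theorem.

\begin{theorem}\label{thm:general}
Let $\mu_{L+1}\ge\dots\ge\mu_K>0$, and suppose that every primary user $p$ satisfies
\begin{equation}\label{eq:weights}
\mu_p\ge\mu_{L+1}\qquad\text{or}\qquad \tilde H_p^T\tilde H_p\preceq\tilde H_{L+1}^T\tilde H_{L+1}.
\end{equation}
Then $C(\mu)\le\Gamma(\mu)$, with equality if some maximizing allocation satisfies \eqref{eq:strong}. If each primary transmitter has one antenna, equality holds whenever all the norms $\|H_{pr}\|$, for distinct $p,r\in\mathcal P$, exceed a finite threshold determined by the other gains and the powers.
\end{theorem}

Formula \eqref{eq:main} does not involve the gains $H_{tr}$ with $t<r$. Letting all transmitters cooperate gives an outer bound \cite{NMMK} that does involve them, and it becomes tight when they are chosen least favorably. Let $C_{\rm BC}(\mu;\hat H)$ be the weighted sum capacity of the channel with gains $\hat H_{tr}$ and the same power constraints, when all transmitters know all messages.

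\begin{theorem}\label{thm:bc}
Under the assumptions of Theorem~\ref{thm:main},
\[
C(\mu)=\inf\big\{C_{\rm BC}(\mu;\hat H):\ \hat H_{tr}=H_{tr}\text{ for all }t\ge r\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:bc}.

\begin{remark}
The order of the weights in Theorem~\ref{thm:main} is necessary. Suppose $0<\mu_1<\mu_2$. Take two scalar users with $h_{11}=h_{12}=0$, $h_{22}=1$ and $h_{21}=b$, where $b>1$ solves $\mu_1\theta(b^2P_2)=\mu_2\theta(P_2)$. The right side of \eqref{eq:main} is the maximum over $0\le Q\le P_2$ of
\[
\mu_1\theta(b^2P_2)-\mu_1\theta(b^2Q)+\mu_2\theta(Q).
\]
The derivative can change sign only from negative to positive, so the maximum is the common endpoint value $\mu_2\theta(P_2)$. But this channel is a Gaussian broadcast channel with unequal gains. Superposition coding strictly beats time sharing between its two single-user points, so $C(\mu)$ is larger. Setting the other gains to zero embeds the example in any pair of users whose weights are out of order.
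\end{remark}

The converse rests on an extremal inequality, which we state in a general setting. Let $\R^d=V_1\supseteq\dots\supseteq V_m\ne\{0\}$ be coordinate subspaces. Let $E_1,\dots,E_m$ be matrices with $d$ columns and weights $w_1\ge\dots\ge w_m>0$. Let $(F_j)$ be a finite, possibly empty, family of matrices with $d$ columns and weights $\nu_j\ge0$, each satisfying
\begin{equation}\label{eq:hyp}
\nu_j\ge w_1\qquad\text{or}\qquad F_j^TF_j\preceq E_1^TE_1 .
\end{equation}
Let $U_0,\dots,U_m$ take finitely many values, and write $U^k=(U_0,\dots,U_k)$. Let $X^n\in(\R^d)^n$ be a function of $U^m$ whose coordinates outside $V_k$ are functions of $U^{k-1}$, for every $k$. With $Z^n$ independent standard Gaussian noise, put
\begin{align*}
J&=\sum_kw_kI(U_k;E_kX^n+Z^n|U^{k-1})-\sum_j\nu_jI(X^n;F_jX^n+Z^n|U_0),\\
\Sigma&=\frac1n\sum_{i=1}^n\E\,\mathrm{Cov}\big(X(i)\,|\,U_0\big),
\end{align*}
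where $X(i)$ is the vector at time $i$. For a tuple $Q=(Q_1,\dots,Q_m)$ with $Q_k\succeq0$ supported on $V_k$, write $S_k=\sum_{i\ge k}Q_i$, $S_{m+1}=0$ and
\[
\Phi(Q)=\sum_kw_k\big[c(E_k,S_k)-c(E_k,S_{k+1})\big]-\sum_j\nu_jc(F_j,S_1).
\]

\begin{lemma}\label{lem:ext}
If $\Sigma\preceq S_0$, then $J\le n\max\{\Phi(Q):S_1\preceq S_0\}$.
\end{lemma}

The proof is in Appendix~\ref{app:ext}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]

\underline{Achievability:} Theorem~\ref{thm:ach} applies to a maximizing allocation that satisfies \eqref{eq:strong}. For the last assertion, note that the rates $\bar R_k$ and the terms $c_r(B_r+S_0)$ do not involve the primary cross links and are bounded over all allocations. We may assume that $B_p$ has power exactly $P_p$ on the antenna of Tx$p$, since increasing that diagonal entry decreases no rate. The triangle inequality in $L^2$ then gives
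\[
\big(\tr H_rB_pH_r^T\big)^{1/2}\ge\|H_{pr}\|\sqrt{P_p}-\|\tilde H_r\|\Big(\sum_{k>L}P_k\Big)^{1/2}.
\]
For $p\in\mathcal T$, the first term on the right of \eqref{eq:strong} is at least $c_r(B_p)\ge\theta(\tr H_rB_pH_r^T)$. Hence \eqref{eq:strong} holds once all these norms are large enough.

\underline{Converse:} Take a sequence of codes with vanishing error probability. Subtract from the input at each time its mean. This changes no mutual information and does not increase the average powers.

Consider the input $X$ at a uniformly chosen time. The primary inputs are centered and mutually uncorrelated. Linear regression on them gives
\begin{equation}\label{eq:reg}
X=\sum_{p\in\mathcal P}D_pX_p+X_0 ,
\end{equation}
where the terms are mutually uncorrelated. The term $D_pX_p$ occupies only the antennas of Tx$p$ and the cognitive antennas, and $X_0$ occupies only the cognitive antennas. Let $B_p$ and $S_0$ be their covariances. Then $\sum_pB_p+S_0$ meets the power constraints.

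For a primary user, Fano's inequality and the independence of the messages give
\begin{align}
nR_p-o(n)&\le I(W_p;Y_p^n|W_{\mathcal P\setminus\{p\}})\nonumber\\
&\stackrel{(a)}{=}I(X^n;Y_p^n|W_{\mathcal P\setminus\{p\}})-I(X^n;Y_p^n|W_{\mathcal P})\nonumber\\
&\stackrel{(b)}{\le}n\,c_p(B_p+S_0)-I(X^n;Y_p^n|W_{\mathcal P}).\label{eq:fp}
\end{align}
Step (a) holds because the messages affect the output only through $X^n$. For (b), subtract the known terms of \eqref{eq:reg} from the output, drop the conditioning, and apply the Gaussian maximum entropy bound. For a cognitive user,
\begin{equation}\label{eq:fk}
nR_k-o(n)\le I(W_k;Y_k^n|W_1,\dots,W_{k-1}).
\end{equation}

The primary inputs are known in all the remaining mutual informations and can be removed from the outputs. Apply Lemma~\ref{lem:ext} to the cognitive inputs, with $m=K-L$ and
\[
U_0=W_{\mathcal P},\quad U_k=W_{L+k},\quad E_k=\tilde H_{L+k},\quad w_k=\mu_{L+k},\quad F_p=\tilde H_p,\quad\nu_p=\mu_p .
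\]
Take $V_k$ to be the antennas of Tx$(L+k)$, \dots, Tx$K$. The inputs outside $V_k$ are functions of $U^{k-1}$, because message sharing is cumulative. Condition \eqref{eq:hyp} is \eqref{eq:weights}. Given $U_0$, the vector $X$ differs from $X_0$ by a constant, so $\Sigma\preceq S_0$.

The lemma supplies matrices $Q_{L+1},\dots,Q_K$, in the indexing of Section~\ref{sec:ach}, with $S_{L+1}\preceq S_0$. Together with the $B_p$ and $Q_0=S_0-S_{L+1}$ they form an allocation. Adding \eqref{eq:fp} and \eqref{eq:fk} with their weights yields
\[
\sum_k\mu_kR_k-o(1)\le\sum_k\mu_k\bar R_k\le\Gamma(\mu).
\]
\end{IEEEproof}

\section{Gaussian Three-User C-IFC}\label{sec:three}

We now take $L=2$, $K=3$ and scalar gains $h_{tr}$. For $\rho_1^2+\rho_2^2\le1$ and $p,r\in\{1,2\}$, put
\[
q=(1-\rho_1^2-\rho_2^2)P_3,\qquad a_{pr}=h_{pr}\sqrt{P_p}+h_{3r}\rho_p\sqrt{P_3},\qquad s_p=a_{pp}^2+h_{3p}^2q .
\]
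Consider the following conditions, each required for all such $(\rho_1,\rho_2)$:
\begin{align}
a_{12}^2&\ge s_1(1+s_2),\label{eq:s12}\\
a_{21}^2&\ge s_2(1+s_1).\label{eq:s21}
\end{align}
They are the two conditions that \cite{MAA} places on the primary cross links. Let $\sigma_p=(|h_{pp}|\sqrt{P_p}+|h_{3p}|\sqrt{P_3})^2$. Since $s_p\le\sigma_p$, they hold when $|h_{12}|$ and $|h_{21}|$, respectively, are large enough.

\begin{theorem}\label{thm:three}
Suppose \eqref{eq:s12} and \eqref{eq:s21} hold. Let $\mathcal R$ be the convex hull of the nonnegative triples that satisfy
\begin{align*}
R_1&\le\theta(s_1)-\theta(h_{31}^2Q),\\
R_2&\le\theta(s_2)-\theta(h_{32}^2Q),\\
R_3&\le\theta(h_{33}^2Q)
\end{align*}
for some $\rho_1^2+\rho_2^2\le1$ and $0\le Q\le q$. Then, for all $h_{13}$ and $h_{23}$:
\begin{enumerate}
\item $C(\mu)=\max_{R\in\mathcal R}\sum_k\mu_kR_k$ whenever $\min\{\mu_1,\mu_2\}\ge\mu_3>0$;
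\item $\mathcal C=\mathcal R$ if $\max\{h_{31}^2,h_{32}^2\}\le h_{33}^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In any allocation, let $\rho_p^2P_3$ be the power of $B_p$ at Tx3. No rate decreases if we replace $B_p$ by the rank-one matrix with amplitudes $\sqrt{P_p}$ at Tx$p$ and $\rho_p\sqrt{P_3}$ at Tx3, choosing the sign of $\rho_p$ so that they add coherently at Rx$p$. Nor does any rate decrease if $Q_0$ takes up the unused power of Tx3. With $Q$ the power of $Q_3$, formulas \eqref{eq:rp} and \eqref{eq:rk} then give the three stated bounds. Thus $\Gamma$ is the support function of $\mathcal R$ on nonnegative weights.

Every allocation of this form satisfies \eqref{eq:strong}, because $\bar R_p\le\theta(s_p)\le\theta(a_{pr}^2/(1+s_r))$ for $r\ne p$. Hence $\mathcal R\subseteq\mathcal C$, and Theorem~\ref{thm:general} gives the first statement. In the second, \eqref{eq:weights} holds for all weights. The support functions of $\mathcal C$ and $\mathcal R$ therefore agree when $\mu_3>0$, and by continuity for all $\mu\ge0$. Both sets are compact, convex and closed under decreasing rates, so they are equal.
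\end{IEEEproof}

\begin{remark}
The region in \cite{MAA} is obtained for $h_{33}^2\le\min\{h_{31}^2,h_{32}^2\}$, with further conditions on the links into Rx3. The second statement covers the opposite ordering and places no condition on $h_{13}$ or $h_{23}$. The first statement covers every ordering, but only a part of the boundary.
\end{remark}

One strong primary cross link suffices if the other is weak enough. Write $g_r=(h_{2r},h_{3r})^T$, and index $2\times2$ matrices by the transmitters $2,3$.

\begin{theorem}\label{thm:mixed}
Let $\mu_1\ge\mu_2\ge\mu_3>0$. Suppose \eqref{eq:s12} holds and
\begin{equation}\label{eq:weak}
\mu_1h_{21}^2\sqrt{\sigma_1}\,(1+\sigma_2)<\mu_2h_{22}^2|h_{11}|\sqrt{P_1}.
\end{equation}
Then $C(\mu)$ is the maximum of
\begin{equation}\label{eq:mixed}
\mu_1\theta\Big(\frac{a_{11}^2}{1+g_1^TSg_1}\Big)+\mu_2\big[\theta(g_2^TSg_2)-\theta(h_{32}^2Q)\big]+\mu_3\theta(h_{33}^2Q)
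\end{equation}
over $|\rho_1|\le1$, $Q\ge0$ and $S\succeq\mathrm{diag}(0,Q)$ with $S_{22}\le P_2$ and $S_{33}\le(1-\rho_1^2)P_3$.
\end{theorem}

\begin{IEEEproof}
\underline{Achievability:} Send $W_1$ from Tx1 and Tx3 with amplitudes $\sqrt{P_1}$ and $\rho_1\sqrt{P_3}$. Send $W_2$ from Tx2 and Tx3 with covariance $S-\mathrm{diag}(0,Q)$. Send $W_3$ by dirty paper coding with power $Q$. Rx1 treats the last two layers as noise. With $\rho_2=S_{23}/\sqrt{P_2P_3}$, we have $\rho_1^2+\rho_2^2\le1$ and $g_2^TSg_2\le s_2$. Since $R_1\le\theta(s_1)$, condition \eqref{eq:s12} lets Rx2 decode and remove $W_1$ first. This gives \eqref{eq:mixed}.

\underline{Converse:} Every code for this channel is also a code for $L=1$, so the converse of Theorem~\ref{thm:general} applies with $L=1$. As $X_2$ is uncorrelated with $X_1$, the matrix $B_1$ from \eqref{eq:reg} vanishes at Tx2. Let $\pi$ be its power at Tx3. It follows that $C(\mu)$ is at most the maximum of \eqref{eq:mixed} with its first term replaced by
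\[
\mu_1\big[\theta(y)-\theta(g_1^TSg_1)\big],\qquad
y=\big(|h_{11}|\sqrt{P_1}+|h_{31}|\sqrt\pi\big)^2+g_1^T(Q_0+S)g_1 .
\]
Here $Q_0=\left(\begin{smallmatrix}u&z\\z&v\end{smallmatrix}\right)\succeq0$, $\pi\ge0$, and the power constraints are $u+S_{22}\le P_2$ and $\pi+v+S_{33}\le P_3$.

We claim that $u=0$ at a maximizer. For small $\tau>0$, replace $(\pi,Q_0,S)$ by
\[
\big(\pi+\tau v,\ (1-\tau)Q_0,\ S+\mathrm{diag}(\tau u,0)\big),
\]
which is feasible. Condition \eqref{eq:weak} implies $h_{11}\ne0$. Using $\pi+\tau v\le P_3$ and $|z|\le\sqrt{uv}$, the change in $y$ is at least
\[
\tau|h_{31}|\Big(|h_{11}|\sqrt{P_1/P_3}\;v-2|h_{21}|\sqrt{uv}\Big)
\ge-\tau u\,h_{21}^2\frac{|h_{31}|\sqrt{P_3}}{|h_{11}|\sqrt{P_1}} .
\]
Each $g_r^TSg_r$ increases by $\tau uh_{2r}^2$, and $g_2^TSg_2\le\sigma_2$. The objective therefore increases by at least
\[
\frac{\tau u}{2}\Big(\frac{\mu_2h_{22}^2}{1+\sigma_2}-\frac{\mu_1h_{21}^2\sqrt{\sigma_1}}{|h_{11}|\sqrt{P_1}}\Big)-O(\tau^2).
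\]
By \eqref{eq:weak}, this is positive for small $\tau$ unless $u=0$. Hence $u=z=0$. Moving the power $v$ into $\pi$ does not decrease $y$, so we may take $Q_0=0$. This is \eqref{eq:mixed} with $\rho_1^2P_3=\pi$ and the coherent sign of $\rho_1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

Under cumulative message sharing, dirty paper coding achieves the sum capacity of every Gaussian C-IFC, as well as every weighted sum capacity with nonincreasing weights. With several primary users, the sum capacity is obtained once the primary cross links are strong enough. For the three-user channel with two primary users, this removes the strong interference conditions on the cognitive pair from the sum capacity problem. Weights that favor later users on arbitrary channels, and primary cross links of intermediate strength, are not resolved here.

\appendices

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

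We first prove a one-step inequality, then apply it along the subspaces at a stationary point of $\Phi$, and finally choose that point.

\subsection{A one-step inequality}

Let $D(T)$ denote the relative entropy of the law of $T$ with respect to the standard Gaussian law. We use the following form of F\"ollmer's representation \cite{Lehec}. If $\beta$ is a standard Brownian motion for some filtration and $u$ is a progressively measurable drift, then
\[
D\Big(\beta_1+\int_0^1u_s\,ds\Big)\le\frac12\E\int_0^1|u_s|^2ds .
\]
Moreover, every law of finite relative entropy can be represented in this way with equality.

Suppose $C_jC_j^T\preceq I$ and $\sum_j\alpha_jC_j^TC_j\preceq I$, with $\alpha_j\ge0$. Let $Y_j=C_jT+(I-C_jC_j^T)^{1/2}Z_j$, where $Z_j$ is standard Gaussian and independent of $T$. Then
\begin{equation}\label{eq:bl}
\sum_j\alpha_jD(Y_j)\le D(T).
\end{equation}
The argument is that of \cite{Lehec} for the Brascamp--Lieb inequality. Represent $T$ with equality, and take independent Brownian motions $\beta^{(j)}$. The process $C_j\beta+(I-C_jC_j^T)^{1/2}\beta^{(j)}$ is a standard Brownian motion, and adding the drift $C_ju$ produces the law of $Y_j$ at time one. Thus $D(Y_j)\le\frac12\E\int|C_ju_s|^2ds$. Summing with the weights gives \eqref{eq:bl}.

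The next lemma is of the type proved in \cite{LV,WLSSV}. We include a proof for blocks and rectangular matrices.

\begin{lemma}\label{lem:step}
Let $S,\Lambda\succeq0$, $N\succ0$, $w>0$ and $\nu_j\ge0$ satisfy
\begin{equation}\label{eq:bal}
w(S+N)^{-1}=\Lambda+\sum_j\nu_jG(F_j,S).
\end{equation}
Suppose that for each $j$ either $\nu_j\ge w$ or $F_jNF_j^T\preceq I$. Let $(U,X^n)$ take finitely many values, with $\Sigma=\frac1n\sum_i\E\,\mathrm{Cov}(X(i)|U)$. Then
\begin{multline*}
wI(X^n;X^n+N^{1/2}Z^n|U)-\sum_j\nu_jI(X^n;F_jX^n+Z^n|U)\\
\le n\Big[w\,c(N^{-1/2},S)-\sum_j\nu_jc(F_j,S)+\tfrac12\tr\Lambda(\Sigma-S)\Big].
\end{multline*}
\end{lemma}

\begin{IEEEproof}
The bound is affine in $\Sigma$, so we may condition on $U$ and center $X^n$. Put
\[
K_0=S+N,\qquad K_j=I+F_jSF_j^T,\qquad C_j=K_j^{-1/2}F_jK_0^{1/2}.
\]
By \eqref{eq:bal}, $\sum_j(\nu_j/w)C_j^TC_j\preceq I$. Also
\begin{equation}\label{eq:deg}
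I-C_jC_j^T=K_j^{-1/2}(I-F_jNF_j^T)K_j^{-1/2}.
\end{equation}
Either alternative in the hypothesis therefore gives $C_jC_j^T\preceq I$.

Let $T^n=K_0^{-1/2}(X^n+N^{1/2}Z^n)$ and $Y_j^n=K_j^{-1/2}(F_jX^n+Z^n)$. By \eqref{eq:deg}, $Y_j^n$ has the law of $C_jT^n+(I-C_jC_j^T)^{1/2}Z_j^n$. Applying \eqref{eq:bl} to the matrices $I_n\otimes C_j$ gives $\sum_j\nu_jD(Y_j^n)\le wD(T^n)$.

Writing out the Gaussian densities in the relative entropies, we have
\begin{align*}
I(X^n;T^n)&=n\big[c(N^{-1/2},S)+\tfrac12\tr K_0^{-1}(\Sigma-S)\big]-D(T^n),\\
I(X^n;Y_j^n)&=n\big[c(F_j,S)+\tfrac12\tr G(F_j,S)(\Sigma-S)\big]-D(Y_j^n).
\end{align*}
Take the weighted difference and use \eqref{eq:bal}.
\end{IEEEproof}

\subsection{Enhancement along the subspaces}

Return to the setting of Lemma~\ref{lem:ext}. Let $[A]_k$ be the principal submatrix of $A$ on $V_k$. A matrix supported on $V_k$ is identified with this submatrix. Given $Q$ and $\Lambda\succ0$, define for $1\le k\le m+1$
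\begin{equation}\label{eq:omega}
\Omega_k=\Lambda+\sum_j\nu_jG(F_j,S_1)+\sum_{i<k}w_i\big[G(E_i,S_{i+1})-G(E_i,S_i)\big].
\end{equation}
Since $S_{i+1}\preceq S_i$, we have $\Omega_k\succeq\Lambda\succ0$. Call $Q$ \emph{$\Lambda$-stationary} if, for $1\le k\le m$,
\begin{equation}\label{eq:kkt}
M_k:=\big[\Omega_k-w_kG(E_k,S_k)\big]_k\succeq0,\qquad M_kQ_k=0 .
\end{equation}
Differentiating $\Phi$ shows that $M_k=[\Lambda]_k-2\nabla_{Q_k}\Phi$. So \eqref{eq:kkt} is the first-order condition for maximizing $\Phi(Q)-\frac12\tr\Lambda S_1$.

\begin{lemma}\label{lem:stat}
If $Q$ is $\Lambda$-stationary, then $J\le n\big[\Phi(Q)+\frac12\tr\Lambda(\Sigma-S_1)\big]$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the enhanced noises.} On $V_k$, define the positive definite matrices
\begin{align*}
A_k&=[\Omega_k]_k=M_k+w_k[G(E_k,S_k)]_k,\\
A_k^+&=[\Omega_{k+1}]_k=M_k+w_k[G(E_k,S_{k+1})]_k .
\end{align*}
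For $k<m$ they satisfy
\begin{equation}\label{eq:compress}
[A_k^+]_{k+1}=A_{k+1}.
\end{equation}
The resolvent identity gives
\[
G(E_k,S_{k+1})-G(E_k,S_k)=G(E_k,S_{k+1})\,Q_k\,G(E_k,S_k).
\]
Since $Q_k$ is supported on $V_k$ and $M_kQ_k=Q_kM_k=0$, it follows that $A_k^+Q_kA_k=w_k(A_k^+-A_k)$. Equivalently, $Q_k=w_kA_k^{-1}-w_k(A_k^+)^{-1}$. We can therefore define, on $V_k$,
\begin{equation}\label{eq:noise}
N_k=w_kA_k^{-1}-S_k=w_k(A_k^+)^{-1}-S_{k+1}.
\end{equation}

\emph{Step 2: positivity.} We have $N_m=w_m(A_m^+)^{-1}\succ0$. If $N_{k+1}\succ0$, then all eigenvalues of $S_{k+1}A_{k+1}$ are less than $w_{k+1}\le w_k$. Because $S_{k+1}$ is supported on $V_{k+1}$, \eqref{eq:compress} shows that $S_{k+1}A_k^+$ has the same nonzero eigenvalues. Hence $N_k\succ0$ by the second expression in \eqref{eq:noise}. By induction this holds for every $k$.

\emph{Step 3: the enhanced receivers.} Let $T_k^n$ be the $V_k$ coordinates of $X^n$ plus independent Gaussian noise of covariance $N_k$. Let $E_k'$ consist of the columns of $E_k$ in $V_k$. As $M_k\succeq0$,
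\[
(S_k+N_k)^{-1}=A_k/w_k\succeq G(E_k',S_k).
\]
The computation \eqref{eq:deg}, with $E_k'$ in place of $F_j$, now gives
\begin{equation}\label{eq:better}
E_k'N_k(E_k')^T\preceq I .
\end{equation}
Given $U^{k-1}$, the coordinates outside $V_k$ are known. By \eqref{eq:better}, $E_kX^n+Z^n$ can then be simulated from $T_k^n$ by a linear map and added noise. Thus
\begin{align}
I(U_k;E_kX^n+Z^n|U^{k-1})&\le I(U_k;T_k^n|U^{k-1})\nonumber\\
&=I(X^n;T_k^n|U^{k-1})-I(X^n;T_k^n|U^k).\label{eq:dpi}
\end{align}
The enhancement preserves the Gaussian rates. With $t_k(S)=c(N_k^{-1/2},S)$, equation \eqref{eq:noise} and $Q_kM_k=0$ give
\begin{align}
t_k(S_k)-t_k(S_{k+1})&=\tfrac12\log\det(I+Q_kA_k^+/w_k)\nonumber\\
&=\tfrac12\log\det\big(I+Q_kG(E_k,S_{k+1})\big)\nonumber\\
&=c(E_k,S_k)-c(E_k,S_{k+1}).\label{eq:pres}
\end{align}

\emph{Step 4: comparing consecutive receivers.} Insert \eqref{eq:dpi} into $J$ and group the terms by their conditioning. Since $I(X^n;T_m^n|U^m)=0$, we get $J\le\sum_{k=1}^mJ_k$, where
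\begin{align*}
J_1&=w_1I(X^n;T_1^n|U_0)-\sum_j\nu_jI(X^n;F_jX^n+Z^n|U_0),\\
J_k&=w_kI(X^n;T_k^n|U^{k-1})-w_{k-1}I(X^n;T_{k-1}^n|U^{k-1}),\qquad k\ge2 .
\end{align*}

For $J_1$, we have $w_1(S_1+N_1)^{-1}=\Omega_1$, which is \eqref{eq:bal}. If $\nu_j<w_1$, then \eqref{eq:hyp} and \eqref{eq:better} give
\[
N_1^{1/2}F_j^TF_jN_1^{1/2}\preceq N_1^{1/2}E_1^TE_1N_1^{1/2}\preceq I,
\]
and hence $F_jN_1F_j^T\preceq I$. So Lemma~\ref{lem:step} applies:
\[
J_1\le n\Big[w_1t_1(S_1)-\sum_j\nu_jc(F_j,S_1)+\tfrac12\tr\Lambda(\Sigma-S_1)\Big].
\]

For $k\ge2$, let $F$ consist of the columns of $N_{k-1}^{-1/2}$ in $V_k$. Given $U^{k-1}$, observing $T_{k-1}^n$ is equivalent to observing the $V_k$ coordinates of $X^n$ through $F$ in standard Gaussian noise. By \eqref{eq:compress} and \eqref{eq:noise},
\[
w_{k-1}G(F,S_k)=w_{k-1}\big[(N_{k-1}+S_k)^{-1}\big]_k=[A_{k-1}^+]_k=A_k=w_k(S_k+N_k)^{-1}.
\]
This is \eqref{eq:bal} on $V_k$, with one matrix and with $\Lambda=0$. As $w_{k-1}\ge w_k$, Lemma~\ref{lem:step} gives
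\[
J_k\le n\big[w_kt_k(S_k)-w_{k-1}t_{k-1}(S_k)\big].
\]
Adding the bounds and using \eqref{eq:pres} proves the lemma.
\end{IEEEproof}

\subsection{Choice of the stationary point}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ext}]
For $\epsilon>0$, let $Q$ maximize $\Phi(Q)-\frac\epsilon2\tr S_1$ subject to $S_1\preceq S_0+\epsilon I$. The feasible set is compact and convex, so $Q$ exists and also maximizes the linearization of the objective at $Q$. That linear problem is a semidefinite program. It is strictly feasible, since each $Q_k$ can be a small multiple of the identity on $V_k$.

By semidefinite duality there is $\Lambda_0\succeq0$ with $\tr\Lambda_0(S_0+\epsilon I-S_1)=0$ such that $Q$ is $\Lambda$-stationary for $\Lambda=\Lambda_0+\epsilon I$. From $\Sigma\preceq S_0$ we get $\tr\Lambda(\Sigma-S_1)\le\epsilon\tr S_0$. Lemma~\ref{lem:stat} therefore gives
\[
J/n\le\Phi(Q)+\tfrac\epsilon2\tr S_0 .
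\]
Let $\epsilon\to0$ along a sequence on which $Q$ converges. The limit satisfies $S_1\preceq S_0$, and $\Phi$ is continuous.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:bc}}\label{app:bc}

By Theorem~\ref{thm:main}, changing the gains with $t<r$ leaves $C(\mu)$ unchanged. Full cooperation cannot decrease it, so $C(\mu)\le C_{\rm BC}(\mu;\hat H)$ for every admissible $\hat H$.

For the reverse inequality, use the setting of Lemma~\ref{lem:ext} with $m=K$, $E_k=H_k$, $w_k=\mu_k$ and no matrices $F_j$. Let $V_k$ be the antennas of Tx$k$, \dots, Tx$K$. Let $Q$ maximize $\Phi(Q)-\frac\epsilon2\tr S_1$ under the power constraints. The same duality argument shows that $Q$ is $\Lambda$-stationary for a matrix $\Lambda$ with diagonal blocks $(\lambda_t+\epsilon)I$ and zeros elsewhere. Here $\lambda_t\ge0$, and $\lambda_t=0$ unless Tx$t$ uses its full power.

We construct gains for which $Q$ remains stationary when the support restrictions are removed. Start from $\hat\Omega_1=\Lambda$. Given $\hat\Omega_k\succ0$, let $\Pi_k$ be the projection onto $V_k$ that is orthogonal for the inner product defined by $\hat\Omega_k$. Put
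\[
\hat H_k=H_k\Pi_k,\qquad
\hat\Omega_{k+1}=\hat\Omega_k+\mu_k\big[G(\hat H_k,S_{k+1})-G(\hat H_k,S_k)\big]\succ0 .
\]
The matrix $\hat H_k$ agrees with $H_k$ on $V_k$. Thus $\hat H$ is admissible and $\Phi(Q)$ is unchanged. For $S$ supported on $V_k$ we have $G(\hat H_k,S)=\Pi_k^TG(H_k,S)\Pi_k$. Since $\Pi_i$ is the identity on $V_k$ for $i\le k$, we also have $[\hat\Omega_k]_k=[\Omega_k]_k$. The orthogonality of $\Pi_k$ then gives
\[
\hat\Omega_k-\mu_kG(\hat H_k,S_k)=\Pi_k^TM_k\Pi_k+(I-\Pi_k)^T\hat\Omega_k(I-\Pi_k).
\]
This matrix is positive semidefinite and annihilates $Q_k$. Hence $Q$ is $\Lambda$-stationary for the gains $\hat H$ with every subspace equal to the whole input space.

With these subspaces, Lemma~\ref{lem:stat} applies to any broadcast code, taking $U_0$ constant and $U_k=W_k$. The power constraints give $\tr\Lambda(\Sigma-S_1)\le\epsilon\sum_tP_t$. By Fano's inequality,
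\[
C_{\rm BC}(\mu;\hat H)\le\Phi(Q)+\frac\epsilon2\sum_tP_t\le C(\mu)+\frac\epsilon2\sum_tP_t .
\]
As $\epsilon>0$ is arbitrary, the theorem follows.

\end{document}
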